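\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,enumitem,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ex}[1]{\mathbb{E}\left[ #1 \right]}

\title{A Short Proof of Convergence and Stability for the\\
Stochastic Proximal Point Algorithm with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic proximal point algorithm with momentum (SPPAM) combines an implicit gradient step with Polyak's momentum. Kim, Toulis and Kyrillidis showed that, on strongly convex objectives, it converges linearly to a neighborhood of the minimizer, with no Lipschitz assumption on the gradient. Their proof expands the update term by term, and then estimates the powers and the geometric series of a $2\times 2$ matrix. We give a self-contained proof in three displayed lines: one inner product, one use of the convexity of the squared norm, and one induction step. The rate and the neighborhood are the same as in the original theorem, and the transient term is smaller: its leading constant is one, and it no longer involves the noise. The stability guarantee follows at once, for a wider range of step sizes.
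\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background.}
Consider the minimization of a differentiable, $\mu$-strongly convex function $f:\mathbb{R}^p\to\mathbb{R}$, with minimizer $x^\star$, when every update is corrupted by noise. Proximal methods are attractive for this task because they tolerate large step sizes \citep{rockafellar1976,toulis2021}. \citet{kim2022} added momentum to the stochastic proximal point algorithm (SPPA), and analyzed the resulting method, SPPAM, in the form:
\begin{equation}
\label{eq:sppam}
\begin{aligned}
x_{t+1}^+ &= x_t-\eta\nabla f(x_{t+1}^+)+\beta(x_t-x_{t-1}),\\
x_{t+1} &= x_{t+1}^+-\eta\varepsilon_{t+1}.
\end{aligned}
\end{equation}
Here $\eta>0$ is the step size, $\beta\in[0,1)$ is the momentum, and $\varepsilon_{t+1}$ is a centered error with variance at most $\sigma^2$.

\paragraph{The Convergence Theorem for SPPAM.}
Throughout, we write $u_t=\ex{\|x_t-x^\star\|_2^2}$ and
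\begin{equation}
\label{eq:constants}
\begin{gathered}
c=1+\eta\mu,\qquad a=\frac{4}{c^2},\qquad b=\frac{4\beta^2}{c^2\left(4-(1+\beta)^2\right)},\qquad \theta=a+b,\\
\tau=\sqrt{\frac{a^2}{4}+b},\qquad \sigma_{1,2}=\frac a2\pm\tau,\qquad N=\frac{\eta^2\sigma^2}{1-\theta}.
\end{gathered}
\end{equation}
Thus $\sigma_{1,2}$ are the roots of $s^2=as+b$, that is, the eigenvalues of $A=\left[\begin{smallmatrix}a&b\\1&0\end{smallmatrix}\right]$. The main result of \citet[Theorem~9]{kim2022} is that, for $x_0=x_{-1}$,
\begin{equation}
\label{eq:original}
u_T\le\frac{2\sigma_1^T}{\sigma_1-\sigma_2}\,(u_0+N)(1+\theta)+N,
\qquad\text{where}\quad
\frac{2\sigma_1^T}{\sigma_1-\sigma_2}=\frac{\sigma_1^T}{\tau}.
\end{equation}
Their proof assumes $|\sigma_{1,2}|<1$, which is equivalent to $\theta<1$. This hypothesis is left implicit in their statement, and it cannot be dropped; see Section~\ref{sec:quad}.

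\paragraph{Our Focus and Contributions.}
The form of \eqref{eq:original} reflects the matrix computation behind it, and we know of no other proof in the literature. Our aim is to show that this computation is unnecessary. In particular:
\begin{itemize}[leftmargin=*]
\item We derive the one-step inequality for SPPAM from a single inner product and the convexity of the squared norm, with no auxiliary lemma (Theorem~\ref{thm:onestep}).
\item We prove by a one-line induction that
\[
u_T\le\sigma_1^T u_0+N.
\]
This implies \eqref{eq:original}, with its exact constants, for every $\theta<1$ (Theorem~\ref{thm:main}).
\item We recover the stability theorem of \citet[Theorem~10]{kim2022}, with its condition $\tau<\frac12$ relaxed to $\theta<1$ (Corollary~\ref{cor:stability}).
\end{itemize}
The whole argument for \eqref{eq:original} consists of \eqref{eq:line1}, \eqref{eq:line2} and \eqref{eq:line3} in Appendix~\ref{app:theory}, together with the few sentences around them.

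\section{Preliminaries}
\label{sec:prelim}

The tools we use are classical, and our contribution is to see that they suffice. We record their origins here, although the proofs invoke none of these references. Table~\ref{tab:proofs} compares the two arguments.

\begin{table}[ht]
\centering
\caption{The original proof of \eqref{eq:original} and the present one, stage by stage.}
\label{tab:proofs}
\small
\begin{tabular}{p{0.20\textwidth}p{0.44\textwidth}p{0.26\textwidth}}
\toprule
Stage & \citet{kim2022} & This work\\
\midrule
Proximal step & six-term expansion, second substitution of the update, and a lemma bounding $\|\nabla f\|_2$ from below & one inner product\\
\addlinespace
Momentum and noise in one step & Young's inequality; orthogonality of the noise & the same\\
\addlinespace
Initial condition & closed formula for the powers of $A$, and estimates of its coefficients & $\sigma_1^2=a\sigma_1+b$\\
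\addlinespace
Accumulated noise & matrix geometric series, inversion of $I-A$, and further matrix products & $N=\theta N+\eta^2\sigma^2$\\
\midrule
Transient term & $\tau^{-1}(1+\theta)(u_0+N)\,\sigma_1^T$ & $u_0\,\sigma_1^T$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Proximal Steps as Contractions.}
The first line of \eqref{eq:sppam} is an ordinary proximal step, taken from an extrapolated point:
\begin{equation}
\label{eq:prox}
x_{t+1}^+=\arg\min_{x\in\mathbb{R}^p}\left\{f(x)+\tfrac{1}{2\eta}\|x-y_t\|_2^2\right\},
\qquad y_t=(1+\beta)x_t-\beta x_{t-1}.
\end{equation}
This is the inertial proximal step of \citet{alvarez2001}. Under strong convexity, the proximal map contracts distances by the factor $1/c$ \citep{rockafellar1976}. \citet{sadiev2024} and \citet{richtarik2024} use this contraction in their analyses of stochastic proximal methods without momentum, and we begin in the same way. The weight with which we then split $y_t$ between $x_t$ and $x_{t-1}$ is the one chosen by \citet{kim2022} in Young's inequality. We also treat the noise within a single step as they do.

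\paragraph{Two-Step Recursions.}
Inequalities of the form $v_{t+1}\le av_t+bv_{t-1}$, with $v_t\ge0$, are standard in the study of momentum. \citet[Lemma~1]{ghadimi2015} solve them through an auxiliary sequence $v_t+\gamma v_{t-1}$, obtaining the rate $\sigma_1$ with the prefactor $1+\sigma_1-a$; see also \citet{loizou2020}. Their lemma could be applied here to the positive part of $u_t-N$, but a direct induction avoids the truncation, the auxiliary sequence and the prefactor. Induction against a decaying upper bound is familiar from the analysis of delayed iterations \citep{feyzmahdavian2014,feyzmahdavian2023}, and we borrow the idea from there. The general delay lemma in those works would give only the slower rate $\sqrt\theta$; we keep the two coefficients apart to retain $\sigma_1$.

\paragraph{Intuition of the Proof.}
The recurrence $U_{t+1}=aU_t+bU_{t-1}+\eta^2\sigma^2$ has nonnegative coefficients. Hence any solution that starts above the errors $u_t$ stays above them, and there is no need to find the solution that matches the initial values exactly. The solution $U_t=\sigma_1^tu_0+N$ starts above them, and it does not involve the second root $\sigma_2$ at all.

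\section{The Quadratic Model Case}
\label{sec:quad}

It is instructive to look first at $f(x)=\frac\mu2x^2$ on the real line. Here \eqref{eq:sppam} can be solved explicitly:
\begin{equation}
\label{eq:quad}
x_{t+1}=\frac{y_t}{c}-\eta\varepsilon_{t+1}.
\end{equation}
An iteration therefore extrapolates, divides by $c$, and adds noise. The model also identifies the parameters for which \eqref{eq:original} can be a theorem.

\begin{proposition}
\label{prop:quad}
In \eqref{eq:quad}, let $x_0=x_{-1}=0$, and let the errors be independent and uniform on $\{-\sigma,\sigma\}$, with $\sigma>0$. If $\theta>1$, then \eqref{eq:original} fails for every $T$. If $\theta=1$, its right-hand side is undefined.
\end{proposition}

Thus $\theta<1$ is the full range of the theorem. For a general $f$, the division by $c$ becomes the inequality $\|x_{t+1}^+-x^\star\|_2\le\|y_t-x^\star\|_2/c$, and this is all that the analysis needs to know about the objective.

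\section{Theoretical Results}
\label{sec:theory}

We work under the two assumptions of \citet{kim2022}. The initial points are deterministic, and $\mathcal F_t$ denotes the history up to time $t$. All proofs are in the supplementary material below.

\begin{assumption}
\label{as:convex}
The function $f$ is differentiable, and there is $\mu>0$ such that
\[
\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\mu\|x-y\|_2^2\qquad\text{for all }x,y\in\mathbb{R}^p.
\]
\end{assumption}

\begin{assumption}
\label{as:noise}
For every $t\ge0$, $\ex{\varepsilon_{t+1}\mid\mathcal F_t}=0$ and $\ex{\|\varepsilon_{t+1}\|_2^2\mid\mathcal F_t}\le\sigma^2$.
\end{assumption}

The first step is to reprove the one-step inequality of \citet[Theorem~5]{kim2022}.

\begin{theorem}
\label{thm:onestep}
Under Assumptions~\ref{as:convex} and~\ref{as:noise}, the iterates \eqref{eq:sppam} satisfy, for all $t\ge0$,
\begin{equation}
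\label{eq:onestep}
u_{t+1}\le a\,u_t+b\,u_{t-1}+\eta^2\sigma^2.
\end{equation}
\end{theorem}

From here, a single induction yields the main result.

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{as:convex} and~\ref{as:noise}, let $x_0=x_{-1}$ and $\theta<1$. Then $\sigma_1<1$ and, for all $T\ge0$,
\begin{equation}
\label{eq:main}
\ex{\|x_T-x^\star\|_2^2}\le\sigma_1^T\,\|x_0-x^\star\|_2^2+\frac{\eta^2\sigma^2}{1-\theta}.
\end{equation}
In particular, \eqref{eq:original} holds.
\end{theorem}

The factor $(1+\theta)/\tau$ in \eqref{eq:original} tends to infinity with $\eta\mu$. Theorem~\ref{thm:main} shows that it can be replaced by one, so the initial condition is discounted by $\sigma_1^T$ alone. The next corollary says when this discount is exponential.

\begin{corollary}
\label{cor:stability}
The conditions $|\sigma_{1,2}|<1$, $\theta<1$ and
\begin{equation}
\label{eq:stepsize}
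\eta\mu>2\sqrt{1+\tfrac{\beta^2}{4-(1+\beta)^2}}-1
\end{equation}
are equivalent. They hold whenever $\tau<\frac12$, and then the factor $\sigma_1^T/\tau$ in \eqref{eq:original} is at most $2(2\tau)^{T-1}$.
\end{corollary}

The last estimate is what \citet{kim2022} establish in the proof of their Theorem~10. For $\beta=0.9$, the threshold on $\eta\mu$ is about $4.81$ under $\tau<\frac12$, and about $2.51$ under \eqref{eq:stepsize}.

\begin{remark}
\label{rem:variants}
The same argument gives three variants, none of which is needed above.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item SPPAM is also written with the noise inside the implicit equation, as $x_{t+1}=y_t-\eta(\nabla f(x_{t+1})+\varepsilon_{t+1})$. This iteration differs from \eqref{eq:sppam}, but Theorems~\ref{thm:onestep} and~\ref{thm:main} hold for it too.
\item Both \eqref{eq:onestep} and \eqref{eq:main} remain valid with $a=(1+\beta)(1+2\beta)/c^2$ and $b=\beta(1+2\beta)/c^2$, and with $\theta$ and $\sigma_1$ changed accordingly. Linear convergence to a neighborhood therefore holds as soon as $\eta\mu>2\beta$.
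\item For $\theta>1$, the bound \eqref{eq:original} becomes true once $u_0+N$ is replaced by $u_0+|N|$, although it then grows with $T$.
\end{enumerate}
\end{remark}

\begin{remark}
We make no claim of acceleration. \citet[Corollary~7]{kim2022} compare $\sigma_1$ with the factor $1/(1+2\eta\mu)$ for SPPA. However, variant (ii) with $\beta=0$ gives SPPA the factor $1/c^2$, whereas $\sigma_1\ge4/c^2$ in \eqref{eq:constants}. So these upper bounds do not by themselves show a benefit from momentum.
\end{remark}

\section{Conclusion}

The linear convergence of SPPAM to a neighborhood follows from the contraction of the proximal step, the convexity of the squared norm, and a scalar induction. The resulting bound is stronger than that of \citet{kim2022}, and it covers the whole parameter range in which their theorem holds.

\newpage
\section*{Supplementary Material}
\appendix

\section{Proofs for Section~\ref{sec:quad}}

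\subsection*{Proof of Proposition~\ref{prop:quad}}

If $\theta>1$, then $N<0$. Since $u_0=0$, the right-hand side of \eqref{eq:original} is negative, while $u_T\ge0$. If $\theta=1$, the denominator of $N$ vanishes. \qed

\section{Proofs for Section~\ref{sec:theory}}
\label{app:theory}

We translate coordinates so that $x^\star=0$, and hence $\nabla f(0)=0$.

\subsection*{Proof of Theorem~\ref{thm:onestep}}

Put $z=x_{t+1}^+$, so that $z+\eta\nabla f(z)=y_t=(1+\beta)x_t-\beta x_{t-1}$. By Assumption~\ref{as:convex},
\begin{equation}
\label{eq:line1}
c\,\|z\|_2^2\le\langle z+\eta\nabla f(z),z\rangle=\langle y_t,z\rangle\le\|y_t\|_2\,\|z\|_2,
\end{equation}
and so $\|z\|_2\le\|y_t\|_2/c$. Let $w=(1+\beta)^2/4\in(0,1)$. The point $y_t$ is the average of $\frac{1+\beta}{w}x_t$ and $\frac{-\beta}{1-w}x_{t-1}$ with weights $w$ and $1-w$. Convexity of $\|\cdot\|_2^2$ gives
\begin{equation}
\label{eq:line2}
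\|z\|_2^2\le\frac{\|y_t\|_2^2}{c^2}
\le\frac{(1+\beta)^2}{c^2w}\|x_t\|_2^2+\frac{\beta^2}{c^2(1-w)}\|x_{t-1}\|_2^2
=a\|x_t\|_2^2+b\|x_{t-1}\|_2^2.
\end{equation}
In particular, all iterates are square integrable, by induction on $t$. By \eqref{eq:prox}, $z$ is $\mathcal F_t$-measurable, so Assumption~\ref{as:noise} gives $\ex{\langle z,\varepsilon_{t+1}\rangle}=0$. Hence $u_{t+1}=\ex{\|z-\eta\varepsilon_{t+1}\|_2^2}\le\ex{\|z\|_2^2}+\eta^2\sigma^2$, and \eqref{eq:line2} yields \eqref{eq:onestep}. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:constants}, $\sigma_1^2=a\sigma_1+b$ and $N=\theta N+\eta^2\sigma^2\ge0$. Moreover $0<\sigma_1<1$, since $\sigma_1\ge1$ would give $\sigma_1=a+b/\sigma_1\le\theta<1$.

We claim that $u_t\le\sigma_1^tu_0+N$ for all $t\ge-1$. This holds for $t=-1$ and $t=0$, because $u_{-1}=u_0$ and $\sigma_1<1$. If it holds for $t-1$ and $t$, then \eqref{eq:onestep} gives
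\begin{equation}
\label{eq:line3}
u_{t+1}\le(a\sigma_1+b)\,\sigma_1^{t-1}u_0+\theta N+\eta^2\sigma^2=\sigma_1^{t+1}u_0+N.
\end{equation}
This proves \eqref{eq:main}. Finally, $\sigma_1-\sigma_2=2\tau$, and $0<\tau<\sigma_1<1$ gives $(1+\theta)/\tau>1$. As $N\ge0$, \eqref{eq:main} implies \eqref{eq:original}. \qed

\subsection*{Proof of Corollary~\ref{cor:stability}}

We have $|\sigma_2|\le\sigma_1$, and we saw above that $\theta<1$ implies $\sigma_1<1$. Conversely, if $\sigma_1<1$, then $\theta\le a+b/\sigma_1=\sigma_1<1$. Solving $\theta<1$ for $c=1+\eta\mu$ gives \eqref{eq:stepsize}. Lastly, $a/2\le\tau$ gives $\sigma_1\le2\tau$, from which both claims about $\tau<\frac12$ follow. \qed

\subsection*{Proof of Remark~\ref{rem:variants}}

(i) Apply \eqref{eq:line1} with $x_{t+1}$ in place of $z$ and $y_t-\eta\varepsilon_{t+1}$ in place of $y_t$. Squaring and taking expectations gives $c^2u_{t+1}\le\ex{\|y_t\|_2^2}+\eta^2\sigma^2$. Since $c>1$, the bound on $\|y_t\|_2^2$ in \eqref{eq:line2} yields \eqref{eq:onestep}. The proof of Theorem~\ref{thm:main} uses nothing else about the iteration.

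\medskip\noindent
(ii) For $\beta>0$, take $w=(1+\beta)/(1+2\beta)$ in \eqref{eq:line2}; for $\beta=0$, simply use $y_t=x_t$. The induction \eqref{eq:line3} needs only $a>0$, $b\ge0$ and $a+b<1$. Now $a+b=(1+2\beta)^2/c^2$, which is less than one exactly when $\eta\mu>2\beta$.

\medskip\noindent
(iii) By \eqref{eq:onestep}, the sequence $v_t=u_t-N$ satisfies $v_{t+1}\le av_t+bv_{t-1}$, with $v_{-1}=v_0=u_0+|N|$. Let $K=(1+\theta)/\tau$. Then $K\ge1$ because $\tau^2\le(1+\theta)^2$, and $K\sigma_1\ge\theta$ because $\sigma_1\ge\tau$. So $v_t\le K\sigma_1^tv_0$ holds for $t=0$ and $t=1$, and $\sigma_1^2=a\sigma_1+b$ extends it to all $t\ge0$ by induction. \qed

\end{document}
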